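# Noise Limits of Output Feedback Backup Control Barrier Functions: Power Laws and Exponential Gaps for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output feedback backup control barrier functions (O-bCBFs) certify a state estimate by placing an uncertainty envelope around one predicted trajectory. We ask how small the noise level $\delta$ must be for the best such design to certify the viability kernel scaled by $1-\varepsilon$. We consider controllable linear plants with compact convex constraints, a fixed linear observer, and backup sets inside the kernel scaled by $1/2$. Safety itself requires only that $\delta$ be of order $\varepsilon$. When all poles are unstable and the state constraints are inactive, the open-loop envelope tolerates exactly $\varepsilon^{r+o(1)}$, where $r$ is the ratio of the largest to the smallest real part of the poles. The closed-loop envelope can be exponentially worse. On a four-state, single-input plant it tolerates exactly $\exp(-\varepsilon^{-1/2+o(1)})$ when its norm is optimized together with the backup controller. No single-input plant in our class has a larger exponent than $1/2$.

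**Keywords:** Safety-Critical Control, Output Feedback, Fundamental Limitations

## 1. Introduction

A useful safety filter should exclude few states from which safety is achievable. Control barrier functions [2] provide such filters when a controlled invariant set is known. Backup control barrier functions [3] construct that set by predicting the flow of a backup controller. Van Wijk et al. [1] extended the backup method to estimated states by surrounding the prediction with an envelope. Their open-loop envelope grows at a rate fixed by the plant. Their closed-loop envelope grows at the one-sided Lipschitz constant of the backup dynamics, which the designer can shape.

Related work on backup methods falls into two groups. The first uses similar envelopes for disturbances [4] or unknown parameters [5]. The authors of [4] observe that long horizons can shrink the certified set, and they use contraction to tighten the envelope. The second group enlarges the certified set through better backup designs [6, 7]. Outside this literature, semiglobal stabilization under saturation is classical [8], as is output feedback tube tracking [9]. The tradeoff between smoothness and accuracy has been studied for discrete-time predictive control [10]. To our knowledge, none of these works bounds the size of an envelope certificate over all backup controllers.

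We prove such bounds for linear plants with compact convex constraints. The backup set must lie in the viability kernel scaled by $1/2$, so that the prediction has to do the rest of the work. The table gives the largest noise level at which the kernel scaled by $1-\varepsilon$ can be certified.

| Certificate | Plants | Largest noise level |
|---|---|---|
| Any causal controller | All | $\Theta(\varepsilon)$ |
| Open-loop envelope | All poles unstable, state constraints inactive | $\varepsilon^{r+o(1)}$ |
| Closed-loop envelope, best norm | Worst single-input plant | $\exp(-\varepsilon^{-1/2+o(1)})$ |

The last row comes from an obstruction that is present without noise. Near the boundary of the kernel, two very close states may need the same two inputs in opposite orders. Any feedback that saves both must separate them quickly, and no choice of norm hides this expansion.

The matching designs come from a general construction of backup controllers with controlled gain. It uses three known ideas: convex combinations of stored trajectories [12], entropic smoothing [13], and monotonicity of relative entropy under Markov evolution [14].

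Section 2 reviews O-bCBFs. Section 3 states the problem and constructs the backup controller. Sections 4 and 5 treat the two envelopes, Section 6 gives examples, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Viability Kernels

Consider the plant and observer
$$
\dot x=Ax+Bu,\qquad y=C_yx+v,\qquad \dot{\hat x}=A\hat x+Bu+L(y-C_y\hat x).
$$
The pair $(A,B)$ is controllable. The gain $L\ne0$ is fixed, and $A-LC_y$ is Hurwitz. The input set $\mathcal U\subset\mathbb R^m$ and safe set $\mathcal C_S\subset\mathbb R^n$ are compact and convex, with the origin in their interiors.

A trajectory is *safe* if $u(t)\in\mathcal U$ and $x(t)\in\mathcal C_S$ for all $t\ge0$. The *viability kernel* $\mathcal V$ is the set of initial states of safe trajectories. It is compact and convex, contains a neighborhood of the origin, and contains every safe trajectory. Define the gauge and the *depth* by
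$$
N(x)=\inf\{a>0:x\in a\mathcal V\},\qquad d(x)=1-N(x).
$$
The depth is concave and Lipschitz, and $x+d(x)\mathcal V\subseteq\mathcal V$ for $x\in\mathcal V$.

We call the plant *input-limited* if every eigenvalue of $A$ has positive real part and $\mathcal C_S$ contains
$$
\Big\{-\int_0^\infty e^{-As}Bu(s)\,ds:\ u(s)\in\mathcal U\Big\}.\tag{1}
$$
This set consists of the initial states of bounded trajectories, so it then equals $\mathcal V$; see [8]. The extreme real parts of the eigenvalues are denoted $\lambda_{\min}$ and $\lambda_{\max}$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its unit ball, and $\ell=\log(1/\varepsilon)$. All results are for sufficiently small $\varepsilon$. The positive constants $c,C$ may change between occurrences. They never depend on $\varepsilon$, the noise level, the design, or the chosen norm.

### 2.2. Output Feedback Backup Control Barrier Functions

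Assume $\|v(t)\|\le\delta$ and $\|x(0)-\hat x(0)\|\le\delta$. The estimation error bound $\delta_x$ of [1, Prop. 1] satisfies $\delta_x(0)=\delta$ and $\bar e_b:=\sup_t\delta_x(t)\le C\delta$. Lipschitz constants are taken on a fixed compact convex neighborhood $\mathcal X$ of $\mathcal C_S$.

**Definition 1 (Design).** A design consists of:

- a $C^1$ controller $k_b:\mathcal X\to\mathcal U$ with Lipschitz constant $\mathcal L_k$;
- a horizon $T>0$;
- a backup set $\mathcal C_B=\{h_b\ge0\}\subseteq\frac12\mathcal V$, where $h_b$ is $C^1$ with nonzero gradient on $\partial\mathcal C_B$.

As in [1, Assumption 3], $\mathcal C_B$ must be forward invariant for $f_{cl}(x)=Ax+Bk_b(x)$ under additive disturbances of norm at most $\mathcal L_k\|B\|\bar e_b$.

Let $\phi_\tau$ be the flow of $f_{cl}$. With the least tightening that [1] permits, an envelope $E(\tau)$ certifies the initial estimates in
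$$
\widehat{\mathcal C}_I=\{\hat x:\ \phi_\tau(\hat x)+E(\tau)\subseteq\mathcal C_S\ \ \forall\tau\in[0,T],\quad \phi_T(\hat x)+E(T)\subseteq\mathcal C_B\}.\tag{2}
$$
The open-loop envelope for linear plants [1, Sec. 4.4] is
$$
E_1(\tau)=\delta\|e^{A\tau}\|\,\mathbb B.
$$

For the closed-loop envelope we allow any norm $|\cdot|_*$, with unit ball $\mathbb B_*$. Let $\kappa$ be a one-sided Lipschitz constant of $f_{cl}$, meaning an upper bound on the logarithmic norm of its Jacobian over $\mathcal X$. Trajectories that stay in $\mathcal X$ then satisfy [11]
$$
|\phi_\tau(x)-\phi_\tau(x')|_*\le e^{\kappa\tau}|x-x'|_*.\tag{3}
$$
With $\bar L=\max_{\|v\|\le1}|Lv|_*$, set
$$
E_2(\tau)=\delta_x(\tau)\mathbb B+\Big(\bar L\int_0^\tau e^{\kappa(\tau-s)}\big(\|C_y\|\delta_x(s)+\delta\big)ds\Big)\mathbb B_*.\tag{4}
$$
For the Euclidean norm this is the envelope of [1, Sec. 5.2].

## 3. Problem Formulation

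### 3.1. Noise Tolerance

**Definition 2 (Noise Tolerance).** The tolerance of a method is the supremum of the $\delta$ for which some design gives $(1-\varepsilon)\mathcal V\subseteq\widehat{\mathcal C}_I$. We write $\delta_1(\varepsilon)$ for $E_1$ and $\delta_2(\varepsilon)$ for $E_2$ in the Euclidean norm. We write $\delta_2^*(\varepsilon)$ for $E_2$ when the norm is also free. The design and the norm may depend on $\varepsilon$ and $\delta$.

**Problem Statement.** Determine how these tolerances scale as $\varepsilon\to0$.

For comparison, let $\delta_{\rm opt}(\varepsilon)$ be the supremum of the $\delta$ for which some causal output feedback controller ensures safety whenever $\hat x(0)\in(1-\varepsilon)\mathcal V$. Its order follows from the standard tube argument [9].

**Proposition 1 (Baseline).** $c\varepsilon\le\delta_{\rm opt}(\varepsilon)\le C\varepsilon$.

*Proof.* Scaling a safe trajectory gives a trajectory $z(t)\in(1-\varepsilon)\mathcal V$ from $\hat x(0)$, with input $u_z(t)\in(1-\varepsilon)\mathcal U$. Apply $u=u_z+K(\hat x-z)$ with $A+BK$ Hurwitz. Both $x-\hat x$ and $\hat x-z$ remain $O(\delta)$, so $\delta\le c\varepsilon$ suffices.

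Conversely, take $z\in\partial\mathcal V$. If $\delta\ge2\varepsilon\|z\|$, the estimate $(1-\varepsilon)z$ is consistent with the state $(1+\varepsilon)z\notin\mathcal V$. ∎

### 3.2. Recovery Rates

The required horizon depends on how quickly the plant can gain depth.

**Definition 3 (Recovery Rate).** A number $\lambda>0$ is a recovery rate if, for some $c_0\in(0,1]$, every $x\in\mathcal V$ starts a safe trajectory with
$$
N(x(t))\le\big(1+c_0d(x)e^{\lambda t}\big)^{-1}\qquad\text{for all }t\ge0.
$$

**Lemma 1 (Existence of Recovery Rates).** Every plant of Section 2.1 has a recovery rate. For an input-limited plant, every $\lambda\in(0,\lambda_{\min})$ is one.

*Proof.* Let $d=d(x)\in(0,1)$; the other cases are trivial. Write $x=(1-d)z(0)$, where $z$ is a safe trajectory with input $u_z$. Fix $t_0\ge1$ and $a>0$, and put $b=\min\{1-d,ad\}$. By controllability there is an input $w$, supported on $[0,1]$, with
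$$
\int_0^1e^{-As}Bw(s)\,ds=-b\,e^{-At_0}z(t_0),\qquad \|w\|_\infty\le Cad\|e^{-At_0}\|.
$$
The input $(1-d)u_z+w$ steers $x$ to $(1-d-b)z(t_0)$ at time $t_0$. This point has depth at least $\min\{1,(1+a)d\}$.

For a general plant, take $t_0=1$ and $a$ small. Then the input stays in $(1-d/2)\mathcal U$ and the state stays in $(1-d/2)\mathcal V$.

For an input-limited plant, take $a=e^{\lambda t_0}$ with $t_0$ large, so that $a\|e^{-At_0}\|$ is small. The input again stays in $(1-d/2)\mathcal U$. Since the endpoint lies in $(1-d/2)\mathcal V$, formula (1) places the whole arc in that set.

Repeat this step until the origin is reached. For any positive $\lambda\le t_0^{-1}\log(1+a)$, we obtain $N(x(t))\le\max\{0,1-c_0de^{\lambda t}\}$ with $c_0=e^{-\lambda t_0}/2$. This implies the required inequality. ∎

### 3.3. A Backup Set and Controller with Controlled Gain

We first construct a Lyapunov function for the plant together with a filtered copy of its input. For small $\eta>0$, put
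$$
\beta=1/\log(1/\eta),\qquad \theta=\eta^{1/2}\beta^{1/4}.
$$

**Lemma 2 (Averaged Lyapunov Function).** Let $\lambda$ be a recovery rate. There is a smooth convex $F:\mathbb R^n\times\mathbb R^m\to[0,\infty)$ with $F(0,u)\le C\beta$ for $u\in\mathcal U$ and, everywhere,
$$
c\beta\|b\|^2\le(a,b)^\top\nabla^2F\,(a,b)\le C\|a\|^2/\eta^2+\beta\|b\|^2.\tag{5}
$$
If $u\in\mathcal U$ and $d(\xi)\ge2\eta$, then
$$
-\log(d(\xi)+\eta)\le F(\xi,u)\le-\log d(\xi)+C_0,\tag{6}
$$
and some $w\in\mathcal U$ satisfies
$$
\nabla F(\xi,u)\cdot\big(A\xi+Bw,\ (w-u)/\theta\big)\le-\lambda N(\xi)+C\beta.\tag{7}
$$
The constants are independent of $\eta$.

*Proof.* Choose $K$ and $P\succ0$ with $P(A+BK)+(A+BK)^\top P\preceq0$. The scale of $P$ is fixed below.

*Stored trajectories.* Take an $\eta^2$-net $\xi_1,\dots,\xi_J$ in $\{d\ge2\eta\}$, with $J\le C\eta^{-2n}$. The point $\xi_j/(1-\eta)$ has depth at least $d(\xi_j)/2$. Apply Definition 3 to it and multiply the trajectory by $1-\eta$. This gives a trajectory $\xi_j(t)$ from $\xi_j$, with input $w_j(t)\in(1-\eta)\mathcal U$ and
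$$
d(\xi_j(t))\ge d_j(t):=1-\big(1+\tfrac12c_0d(\xi_j)e^{\lambda t}\big)^{-1}.
$$
Add $\xi_0\equiv0$, $w_0\equiv0$ and $d_0\equiv1$. For every $j$ we have $\frac{d}{dt}\log d_j=\lambda(1-d_j)$. Solve $\theta\dot u_j=w_j-u_j$ with $u_j(0)=0$, and put $z_j=(\xi_j,u_j)\in\mathcal V\times\mathcal U$.

Let $\nu$ be the law of an independent pair $(j,t)$. The index is $0$ with probability $1/2$ and otherwise uniform, and $t\ge0$ has density $e^{-t}$.

*Definition of $F$.* Put $\Sigma=\operatorname{diag}(\eta^2P^{-1},\beta^{-1}I)$. Let $F$ be the convex conjugate of the smooth, strongly convex function
$$
\Phi(p)=\beta\log\mathbb E_\nu\exp\frac{p\cdot z_j(t)+\log d_j(t)}{\beta}+\tfrac12p^\top\Sigma p.
$$
The Gibbs formula $\beta\log\mathbb E_\nu e^{f/\beta}=\max_\pi\{\mathbb E_\pi f-\beta\,\mathrm{KL}(\pi\|\nu)\}$ gives
$$
F(z)=\min_\pi\Big\{-\mathbb E_\pi\log d_j+\beta\,\mathrm{KL}(\pi\|\nu)+\frac{e^\top Pe}{2\eta^2}+\frac\beta2\|e'\|^2\Big\},\qquad (e,e')=z-\mathbb E_\pi z_j.\tag{8}
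$$
Every term is nonnegative. With $p=\nabla F(z)$, the minimizer is
$$
d\pi\propto\exp\big((p\cdot z_j+\log d_j)/\beta\big)\,d\nu,
$$
and it satisfies $(e,e')=\Sigma p$. Testing (8) with $\nu$ conditioned on $j=0$ gives $F(0,u)\le C\beta$.

*Proof of (5).* We have $(\nabla^2F)^{-1}=\nabla^2\Phi=\Sigma+\operatorname{Cov}_\pi(z_j)/\beta\succeq\Sigma$, which gives the upper bound. Also $(0,b)^\top\nabla^2\Phi\,(0,b)\le C\|b\|^2/\beta$. Applying Cauchy–Schwarz to $\|b\|^2=(a,b)\cdot(0,b)$ gives the lower bound.

*Proof of (6).* Choose $j$ with $\|\xi-\xi_j(0)\|\le\eta^2$, and test (8) with the uniform law on $\{j\}\times[0,\eta^2]$. For this law,
$$
d_j\ge c\,d(\xi),\qquad \mathrm{KL}\le\log(2J/\eta^2)+1\le C/\beta,\qquad \|e\|\le C\eta^2,\qquad\|e'\|\le C.
$$
This proves the upper bound. For small $\eta$, the constant $C_0$ does not depend on $P$.

For the minimizing $\pi$, Jensen's inequality and concavity of $d$ give
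$$
-\mathbb E_\pi\log d_j\ge-\log d(\xi-e)\ge-\log\big(d(\xi)+N(e)\big).
$$
Combining this with the upper bound yields $e^\top Pe/(2\eta^2)\le C_0+N(e)/\eta$. We can therefore fix the scale of $P$ so large that
$$
N(e)\le\eta,\qquad Ke\in\eta\,\mathcal U.
$$
The lower bound follows.

*Proof of (7).* Take $w=\mathbb E_\pi w_j+Ke\in\mathcal U$. The left side of (7) equals
$$
\mathbb E_\pi[p\cdot\dot z_j]+\frac{e^\top P(A+BK)e}{\eta^2}+\frac\beta\theta\,e'\cdot(Ke-e').
$$
The second term is nonpositive. The third is at most $\beta\|Ke\|^2/(4\theta)\le C\beta$.

For the first term, let $\pi_j(t)$ be the density of $\pi$ on the $j$th trajectory. It tends to zero as $t\to\infty$, so
$$
0\ge\sum_j\int_0^\infty\dot\pi_j\,dt=\frac1\beta\,\mathbb E_\pi\big[p\cdot\dot z_j+\lambda(1-d_j)\big]-1.
$$
Finally, $\mathbb E_\pi(1-d_j)\ge N(\xi-e)\ge N(\xi)-\eta$. This proves (7). ∎

Minimizing $F$ after one Euler step of length $\theta$ gives the backup controller.

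**Theorem 1 (Near-Maximal Backup Pair).** Let $\lambda$ be a recovery rate. There are a smooth $k_b:\mathbb R^n\to\mathcal U$, a set $\mathcal C_B\subseteq\frac12\mathcal V$ of the form in Definition 1, and a horizon $T=(\ell+C)/\lambda$ with the following properties.

(a) The Lipschitz constant of $k_b$ is at most $C\sqrt\ell/\varepsilon$.

(b) If $m=1$, then $f_{cl}$ has Lipschitz constant at most $C\ell^{1/4}/\sqrt\varepsilon$ in a norm satisfying $\|x\|\le|x|_*\le\|x\|/\varepsilon$.

(c) The set $\mathcal C_B$ is forward invariant under additive disturbances of norm at most $c$.

(d) For $x\in(1-\varepsilon)\mathcal V$ and $\tau\in[0,T]$,
$$
\phi_\tau(x)+c\,\varepsilon e^{\lambda\tau}\mathbb B\subseteq\mathcal V,\qquad \phi_T(x)+c\,\mathbb B\subseteq\mathcal C_B.
$$

*Proof.* Apply Lemma 2 with $\eta=c_1\varepsilon$, where $c_1$ is a small constant. Define
$$
\xi(x,u)=x+\theta(Ax+Bu),\qquad G(x,u)=F(\xi(x,u),u),\qquad W(x)=\min_{u\in\mathcal U}G(x,u).
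$$
By (5), the minimizer $k(x)$ is unique. Thus $W$ is convex and $C^1$, with $\nabla W(x)=\nabla_xG(x,k(x))$.

*Gain bounds.* Consider two states with difference $\Delta x$, and let $\Delta u$ be the difference of their inputs. The corresponding arguments of $F$ differ by $z_a+z_b$, where
$$
z_a=((I+\theta A)\Delta x,\,0),\qquad z_b=(\theta B\Delta u,\,\Delta u).
$$
Let $H$ be the average of $\nabla^2F$ on the segment between these arguments, and write $|z|_H^2=z^\top Hz$. Adding the two optimality conditions gives $z_b^\top H(z_a+z_b)\le0$. Hence $|z_a+z_b|_H\le|z_a|_H$. By (5),
$$
\|\Delta u\|\le\frac{C\|\Delta x\|}{\eta\sqrt\beta}=\frac{C\|\Delta x\|}{\theta^2}.\tag{9}
$$

If $m=1$, then $k$ is the minimizer over $\mathbb R$, clipped to $\mathcal U$. For the unclipped minimizer, $z_a+z_b$ is $H$-orthogonal to $(\theta B,1)$. It is therefore the $H$-shortest vector on the line $z_a+\mathbb R(\theta B,1)$. When $\Delta x=sB$, this line contains $(s\theta AB,-s/\theta)$, whose $H$-norm is at most $C\sqrt\beta\,|s|/\theta$. Clipping is nonexpansive, so (5) gives
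$$
|k(x+sB)-k(x)|\le C|s|/\theta.\tag{10}
$$

Let $\Pi$ be the orthogonal projection onto the span of $B$, and set
$$
|x|_*^2=\|\Pi x\|^2+\theta^{-2}\|(I-\Pi)x\|^2.
$$
By (9) and (10), both $x\mapsto Ax$ and $x\mapsto Bk(x)$ are $(C/\theta)$-Lipschitz in this norm. The controller $k_b$ will be a mollification of $k$, which preserves these bounds and takes values in $\mathcal U$. This proves (a) and (b).

*A sublevel set.* Put $\bar W=\ell+C_0+\log2$ and $\Omega=\{W\le\bar W\}$. From $x\in(1-\varepsilon)\mathcal V$ there is a safe trajectory that stays in $(1-\varepsilon)\mathcal V$. Let $\bar u$ be its mean input on $[0,\theta]$. Then $\xi(x,\bar u)=x(\theta)+O(\theta^2)$ has depth at least $\varepsilon/2\ge2\eta$, provided $c_1$ is small. By (6), $x\in\Omega$.

For $x\in\Omega$, write $u=k(x)$ and $\xi=\xi(x,u)$. We claim that $d(\xi)\ge2\eta$. Otherwise the segment from $0$ to $\xi$ contains a point of depth $2\eta$. There $F(\cdot,u)\ge-\log(3\eta)>\bar W$ for small $c_1$, contradicting convexity. In particular, $\Omega$ is compact.

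*Decrease of $W$.* Take $w$ from (7). Optimality of $u$ gives $\nabla_uG\cdot(w-u)\ge0$. Moreover,
$$
(I+\theta A)(Ax+Bu)+B(w-u)=A\xi+Bw.
$$
The chain rule and (7) now give
$$
\nabla W\cdot(Ax+Bu)\le\nabla_xG\cdot(Ax+Bu)+\nabla_uG\cdot\frac{w-u}\theta\le-\lambda N(\xi)+C\beta.
$$

By (6), $N(\xi)\ge1-e^{C_0-W}$. If $N(\xi)\le1/2$, convexity along the ray through $\xi$ also gives $W\le C\beta+2N(\xi)(C_0+\log2)$. Hence $W\ge1/4$ implies $N(\xi)\ge c_2$ for a constant $c_2\in(0,1)$.

Mollify $k$ so finely that $\|k_b-k\|\le\eta$ and $|\nabla W\cdot B(k_b-k)|\le\beta$ on $\Omega$. Then
$$
\nabla W\cdot f_{cl}\le-\lambda\max\{c_2,\,1-e^{C_0-W}\}+C\beta\qquad\text{when }\tfrac14\le W\le\bar W.\tag{11}
$$
The right side is negative, and the reciprocal of its absolute value is at most $1/\lambda+C(e^{-W}+\beta)$. Integrating over $W$ and using $\beta\bar W\le C$, we find
$$
W(\phi_\tau(x))\le\max\{\tfrac14,\ \ell+C-\lambda\tau\}\qquad\text{for }x\in(1-\varepsilon)\mathcal V.\tag{12}
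$$
Choose $T=(\ell+C)/\lambda$ so that the right side equals $1/4$ at $\tau=T$.

*Depth of the flow.* Write $x(\tau)=\phi_\tau(x)$. The point $\zeta=x+\theta\dot x$ differs from $\xi$ by $O(\theta\eta)$. Since $d(\xi)\ge2\eta$, (6) and (12) give $d(\zeta(\tau))\ge c\min\{1,\varepsilon e^{\lambda\tau}\}$. Now
$$
x(\tau)=e^{-\tau/\theta}x(0)+\int_0^\tau\theta^{-1}e^{-(\tau-s)/\theta}\zeta(s)\,ds
$$
is a convex combination of points of depth at least $c\varepsilon$. For $\tau\ge1$, at least half its weight lies in $[\tau-1,\tau]$. Thus $d(x(\tau))\ge c\,\varepsilon e^{\lambda\tau}$ on $[0,T]$, which is the first inclusion in (d).

*Backup set.* Take $h_b=\frac12-W$. On $\mathcal C_B$, (6) gives $d(x)\ge e^{-1/2}-\eta-C\theta>1/2$, so $\mathcal C_B\subseteq\frac12\mathcal V$. By (6) again, $0\le W\le C$ on $\frac34\mathcal V$. Convexity then gives $\|\nabla W\|\le C$ on $\frac58\mathcal V$.

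This gradient bound and $W(\phi_T(x))\le1/4$ give the second inclusion in (d). The same bound and (11) give (c). Finally, (11) shows that $\nabla h_b\ne0$ on $\partial\mathcal C_B$. ∎

## 4. Method 1: Limits of the Open-loop Envelope

For an input-limited plant, the slowest mode sets the horizon and the fastest mode sets the size of the envelope.

**Theorem 2 (Open-loop Tolerance).** Let $\lambda$ be a recovery rate, and suppose $\|e^{A\tau}\|\le Ce^{\Lambda\tau}$ for $\tau\ge0$, with $\Lambda>0$. Then
$$
\delta_1(\varepsilon)\ge c\min\{\varepsilon/\sqrt\ell,\ \varepsilon^{\Lambda/\lambda}\}.
$$
For an input-limited plant, with $r=\lambda_{\max}/\lambda_{\min}$,
$$
\varepsilon^{r+o(1)}\le\delta_1(\varepsilon)\le C\varepsilon^r.
$$

*Proof.* Use the pair from Theorem 1. By (a) and (c), it is a design when $\delta\le c\varepsilon/\sqrt\ell$. By (d), it certifies $(1-\varepsilon)\mathcal V$ if $\delta e^{\Lambda\tau}\le c\,\varepsilon e^{\lambda\tau}$ on $[0,T]$. It suffices to check the two endpoints, which gives the first claim. For an input-limited plant, Lemma 1 lets us take $\lambda\uparrow\lambda_{\min}$ and $\Lambda\downarrow\lambda_{\max}$.

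For the converse, let $S$ be the support function of $\mathcal V$, and consider any certifying design. Each $x\in(1-\varepsilon)\mathcal V$ satisfies
$$
x=e^{-AT}\phi_T(x)-\int_0^Te^{-As}Bu(s)\,ds,\qquad\phi_T(x)\in\tfrac12\mathcal V.
$$
Splitting the integral in (1) at $T$ shows that the terms $-\int_0^Te^{-As}Bu\,ds$ form a set with support function $S(p)-S(e^{-A^\top T}p)$. Therefore
$$
(1-\varepsilon)S(p)\le S(p)-\tfrac12S(e^{-A^\top T}p)\qquad\text{for all }p.
$$
This says that $e^{-AT}\mathcal V\subseteq2\varepsilon\mathcal V$. Hence $e^{-\lambda_{\min}T}\le\|e^{-AT}\|\le C\varepsilon$.

The terminal condition in (2) gives $\delta e^{\lambda_{\max}T}\le\delta\|e^{AT}\|\le C$. Together these inequalities imply $\delta\le C\varepsilon^r$. ∎

**Remark 1 (Other Envelope Shapes).** The converse uses only the diameter of the terminal envelope. It also holds for the exact open-loop error set $\delta e^{AT}\mathbb B$, so no sharper open-loop flow bound improves the exponent.

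## 5. Method 2: Limits of the Closed-loop Envelope

### 5.1. Unavoidable Expansion

The closed-loop envelope is small when $\kappa$ is small. The following property rules this out for near-maximal designs.

**Definition 4 (Conflict).** Let $w_1,w_2\in\mathcal U$. Let $u_\sigma$ equal $w_1$ on $[0,\sigma)$ and $w_2$ on $[\sigma,2\sigma)$, and let $u'_\sigma$ use the opposite order. The pair is a *conflict of order* $\rho\ge1$ if, for every small $\sigma>0$, there are $X,X'\in\mathcal V$ such that:

1. The input $u_\sigma$ from $X$ and the input $u'_\sigma$ from $X'$ reach the same state at time $2\sigma$.
2. For every $\varepsilon\in(0,1)$, the inputs $u,u'$ of any safe trajectories from $(1-\varepsilon)X$ and $(1-\varepsilon)X'$ satisfy
$$
\int_0^{\sigma/2}\big(\|u-w_1\|+\|u'-w_2\|\big)ds\le C\varepsilon\sigma^{1-\rho},\tag{13}
$$
with $C$ independent of $\sigma$.

The plant has *spanning conflicts of order* $\rho$ if the differences $w_1-w_2$ of such pairs span $\mathbb R^m$.

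**Theorem 3 (Expansion in Every Norm).** Suppose the plant has spanning conflicts of order $\rho$. Let a locally Lipschitz feedback make every trajectory from $(1-\varepsilon)\mathcal V$ safe. If these trajectories satisfy (3) in some norm, then
$$
\kappa\ge c\,\varepsilon^{-1/\rho},
$$
where $c$ is independent of the feedback and the norm. If $\rho=2$ and the norm is Euclidean, then $\kappa\ge c\,\varepsilon^{-2/3}$.

*Proof.* Normalize the norm by $\max_{\|w\|\le1}|Bw|_*=1$. Fix $a>0$ with $aB\mathbb B\subseteq\frac12\mathcal V$, and let $D=\operatorname{diam}\mathcal U$. Suppose that
$$
0<t\le\min\{1,a/(2D)\},\qquad\kappa t\le1.
$$
We first show that, in this norm, the plant acts almost as an integrator over times much shorter than $t$.

Let $Q$ be the maximum of $|e^{As}Bw|_*$ over $s\in[0,t]$ and $\|w\|\le1$. Apply (3) and variation of constants to the initial states $aBw$ and $0$. Since $e^{\kappa s}\le3$, this gives $aQ\le3a+tDQ$. Hence $Q\le6$.

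Take a linear functional $p$ of dual norm one and $\|w\|\le1$. The function $g(s)=p(e^{stA}Bw)$ solves the order-$n$ differential equation given by the characteristic polynomial of $tA$. A nonzero solution cannot vanish throughout $[0,1]$. By compactness of the set of $t\in[0,1]$ and unit initial data, all solutions satisfy
$$
\max_{[-1,1]}|g'|\le C\max_{[0,1]}|g|,
$$
with $C$ depending only on $A$. Taking the supremum over $p$ gives
$$
|e^{As}Bw-Bw|_*\le C\,\frac{|s|}{t}\,\|w\|\qquad\text{for }|s|\le t.\tag{14}
$$

Now fix a large $M\ge2$, and take $\sigma=M\varepsilon^{1/\rho}$ and $t=M\sigma$. Assume $\kappa t\le1$, and consider a conflict. By its first property,
$$
X-X'=-\int_0^{2\sigma}e^{-As}B(u_\sigma-u'_\sigma)\,ds.
$$
The difference $u_\sigma-u'_\sigma$ has mean zero. Thus (14) gives
$$
|e^{As}(X-X')|_*\le C\sigma/M\qquad\text{for }s\in\{0,\sigma/2\}.
$$

Let $\Delta(s)$ be the difference of the closed-loop trajectories from $(1-\varepsilon)X$ and $(1-\varepsilon)X'$. By (3), $|\Delta(\sigma/2)|_*\le C\sigma/M$. On the other hand, variation of constants, (13) and (14) give
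$$
\big|\Delta(\sigma/2)-\tfrac\sigma2B(w_1-w_2)\big|_*\le C\sigma/M+C\varepsilon\sigma^{1-\rho}\le C\sigma/M.
$$
Therefore $|B(w_1-w_2)|_*\le C/M$, with $C$ independent of $M$. Apply this to $m$ conflicts whose differences form a basis. The normalization then gives $1\le C/M$, which is false for large $M$. Hence $\kappa>1/t=M^{-2}\varepsilon^{-1/\rho}$.

For the Euclidean claim, choose a conflict with $B(w_1-w_2)\ne0$. Take $\sigma=\varepsilon^{1/3}$ and $t=M\sigma^2\le\sigma/2$. The mean-zero identity gives $\|X-X'\|\le C\sigma^2$, while (13) gives
$$
\Delta(t)=tB(w_1-w_2)+O(\sigma^2+\varepsilon/\sigma+t^2)=M\sigma^2B(w_1-w_2)+O(\sigma^2).
$$
For large $M$, this contradicts (3) unless $\kappa t>1$. ∎

### 5.2. Bounds on the Tolerance

**Theorem 4 (Closed-loop Tolerance).**

(a) Every plant of Section 2.1 satisfies $\delta_2(\varepsilon)\ge\exp(-C\ell^{3/2}/\varepsilon)$. If $m=1$, then
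$$
\delta_2^*(\varepsilon)\ge\exp\big(-C\ell^{5/4}/\sqrt\varepsilon\big).
$$

(b) Suppose the plant has spanning conflicts of order $\rho$. Every design that certifies $(1-\varepsilon)\mathcal V$ with $E_2$, in any norm, satisfies
$$
T\ge c,\qquad\delta\le C\exp\big(-c\,T\varepsilon^{-1/\rho}\big).
$$
If $\rho=2$ and the norm is Euclidean, $\varepsilon^{-1/2}$ may be replaced by $\varepsilon^{-2/3}$.

*Proof.* For (a), use Theorem 1 and take $\kappa$ to be the Lipschitz constant of $f_{cl}$ in the relevant norm. By (4),
$$
E_2(\tau)\subseteq C\delta\big(1+Te^{\kappa T}/\varepsilon\big)\mathbb B\qquad\text{for }\tau\le T\le C\ell.
$$
At the stated noise levels, this radius is at most $c\varepsilon$, and $\mathcal L_k\|B\|\bar e_b\le c$. Parts (c) and (d) of Theorem 1 complete the proof.

For (b), some point of $(1-\varepsilon)\mathcal V$ has distance at least $c$ from $\frac12\mathcal V$. Speeds on $\mathcal C_S$ are bounded, so $T\ge c$.

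Every nominal trajectory from $(1-\varepsilon)\mathcal V$ stays in $\mathcal C_S$ until time $T$, and in $\mathcal C_B$ afterwards. Theorem 3 therefore applies. In every norm, $E_2(T)$ contains $\delta\big(\int_0^Te^{\kappa s}ds\big)L\mathbb B$. A translate of this set lies in $\mathcal V$, so
$$
\delta\|L\|\int_0^Te^{\kappa s}ds\le\operatorname{diam}\mathcal V.\tag{15}
$$
The integral is at least $(T/2)e^{\kappa T/2}$, and the claim follows. ∎

**Remark 2 (Larger Backup Sets).** Inequality (15) and the lower bound on $\kappa$ hold for any forward invariant backup set in $\mathcal C_S$. They give $T\le C\varepsilon^{1/\rho}\log(1/(\varepsilon\delta))$ for $\delta\le1$. If $\delta$ is a fixed positive power of $\varepsilon$, the horizon must tend to zero. The backup set must then already come within $o(1)$ of every point of $\mathcal V$.

**Remark 3 (Process Disturbances).** The envelopes in [4] have radius $\delta\int_0^\tau e^{\kappa s}ds$, where $\delta$ bounds the disturbance. Theorem 4(b) applies to them under the same assumptions, with the same proof.

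## 6. Examples

Each example may use any fixed observer allowed in Section 2.1.

**Case Study 1 (An Unstable and a Stable System Sharing One Input).** For $r>1$, consider
$$
\ddot q_1=(1+r)\dot q_1-r(q_1-u),\qquad \ddot q_2=-2\dot q_2-q_2+u,\qquad|u|\le1.
$$
Let $\mathcal C_S$ be a compact convex set that lies in the slab $|q_2|\le2$ and contains the box $|q_i|\le2$, $|\dot q_i|\le3$. It can be chosen as the superlevel set of one $C^1$ function, as in [1]. We prove that
$$
\frac{c\,\ell}{\sqrt\varepsilon}\le\log\frac1{\delta_2^*}\le\frac{C\ell^{5/4}}{\sqrt\varepsilon},\qquad \log\frac1{\delta_2}\ge\frac{c\,\ell}{\varepsilon^{2/3}},\qquad\delta_1\le C\varepsilon^r.\tag{16}
$$

Every bounded trajectory satisfies
$$
q_1(t)=\int_0^\infty\frac{r(e^{-s}-e^{-rs})}{r-1}\,u(t+s)\,ds\le1.
$$
Thus there is an implicit wall $q_1=1$, at which $u=-1$ brakes. At the explicit wall $q_2=-2$, the input $u=1$ brakes. We show that $(1,-1)$ is a conflict of order two.

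*The two states.* Extend $u_\sigma$ and $u'_\sigma$ by $1$ after time $2\sigma$. Let $X$ start the trajectory with input $u_\sigma$ and
$$
(q_2,\dot q_2)(\sigma)=(-2,0),\qquad(q_1,\dot q_1)(2\sigma)=(1,0).
$$
Let $X'$ start the trajectory $q'$ with input $u'_\sigma$ and the same state at time $2\sigma$. Then $q_1'(\sigma)=1$.

On $[0,2\sigma]$, both trajectories stay within $O(\sigma)$ of $(q_1,\dot q_1,q_2,\dot q_2)=(1,0,-2,0)$. There $\ddot q_2\ge1-O(\sigma)>0$, so $q_2\ge-2$. Also,
$$
q_2'(t)-q_2(t)=\int_t^{2\sigma}(s-t)e^{s-t}(u'_\sigma-u_\sigma)(s)\,ds\ge0,
$$
because the kernel is increasing and the input difference is first $-2$ and then $2$.

After time $2\sigma$, we have $q_1\equiv1$ and
$$
q_2(2\sigma+t)=1-(a+(a-b)t)e^{-t},\qquad 0\le b\le a\le3,
$$
where $a=1-q_2(2\sigma)$ and $b=\dot q_2(2\sigma)$. This function increases to $1$ with speed at most $3$. Both trajectories are safe, so $X,X'\in\mathcal V$.

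*The inputs are forced.* The impulse responses are $G_1(t)=r(e^{rt}-e^t)/(r-1)$ and $G_2(t)=te^{-t}$. Both are at least $t/2$ for small $t\ge0$. Evaluate the two wall constraints at time $\sigma$ along safe trajectories from $(1-\varepsilon)X$ and $(1-\varepsilon)X'$, respectively:
$$
-2\le-2+O(\varepsilon)-\int_0^\sigma G_2(\sigma-s)(1-u)\,ds,
$$
$$
1\ge1+O(\varepsilon)+\int_0^\sigma G_1(\sigma-s)(1+u')\,ds.
$$
The integrands are nonnegative, so (13) holds with $\rho=2$.

*The horizon.* The coordinate $\chi=q_1-\dot q_1/r$ obeys $\dot\chi=\chi-u$. Thus $\chi\le1$ on $\mathcal V$ and $\chi\le1/2$ on $\mathcal C_B$. The equilibrium $q_1=q_2=1$ lies in $\mathcal V$. Starting from $1-\varepsilon$ times this equilibrium gives $1-\chi(T)\le\varepsilon e^T$. Hence $T\ge\ell-\log2$.

Theorem 4 now gives the closed-loop bounds in (16). The open-loop bound follows from $\delta e^{rT}\le C$. ∎

This plant shows that the single-input exponent $1/2$ in Theorem 4(a) is optimal. It also shows that tuning the norm strictly improves the exponent of the Euclidean envelope in [1].

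**Case Study 2 (Three or More Real Unstable Poles).** Consider any input-limited plant with one input $|u|\le1$ and $n\ge3$ distinct real poles. In modal coordinates, $\dot x_i=\lambda_i(x_i-u)$. Safe trajectories satisfy
$$
x_i(0)=\int_0^\infty\lambda_ie^{-\lambda_is}u(s)\,ds.\tag{17}
$$
We show that $(-1,1)$ is a conflict of order three. Extend $u_\sigma$ and $u'_\sigma$ by $1$, and define $X,X'$ by (17). Both trajectories reach $(1,\dots,1)$ at time $2\sigma$.

Let $u^*$ be either extended input. It has $j\in\{1,2\}$ switches, at times $t_i\in\{\sigma,2\sigma\}$. Choose $f(s)=\sum_{i=1}^{j+1}a_i\lambda_ie^{-\lambda_is}$, with $\|a\|=1$, vanishing at these times. Such a sum has at most $j$ real zeros counted with multiplicity. We may therefore arrange that $\operatorname{sign}f=u^*$ almost everywhere.

By Rolle's theorem, $f,\dots,f^{(j-1)}$ are $O(\sigma)$ on $[0,2\sigma]$. Invertibility of the Vandermonde matrix then gives $|f^{(j)}|\ge c$ there. The interpolation formula $f(s)=f^{(j)}(\tilde s)\prod_i(s-t_i)/j!$, with $\tilde s\in[0,2\sigma]$, yields $|f|\ge c\sigma^2$ on $[0,\sigma/2]$.

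By (17), any safe input $u$ from the state scaled by $1-\varepsilon$ satisfies
$$
\int_0^\infty|f|\,|u^*-u|\,ds=\int_0^\infty f(u^*-u)\,ds=\varepsilon\int_0^\infty|f|\,ds\le C\varepsilon.
$$
This proves (13) with $\rho=3$. The horizon bound $T\ge c\ell$ in the proof of Theorem 2 uses only the nominal flow, so it also applies to $E_2$. Every such plant therefore has
$$
\delta_1=\varepsilon^{\lambda_{\max}/\lambda_{\min}+o(1)},\qquad\delta_2^*\le\exp(-c\,\ell\,\varepsilon^{-1/3}).
$$
Input bounds alone can thus cause the exponential gap. ∎

**Case Study 3 (Point Mass in a Square Room).** Let $\ddot q=u\in\mathbb R^2$, with $|u_1|+|u_2|\le1$. The safe set is the box $|q_i|\le1$, $|\dot q_i|\le3$, so (2) uses one barrier function per face.

Take $w_1=(-1,0)$ and $w_2=(0,-1)$. Let $X,X'$ be the states that $u_\sigma,u'_\sigma$ bring to rest at the corner $(1,1)$ at time $2\sigma$. Both coordinates are nondecreasing along these trajectories, so $X,X'\in\mathcal V$.

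The trajectory from $X$ has $q_1(\sigma)=1$. A safe input from $(1-\varepsilon)X$ must therefore satisfy
$$
\int_0^\sigma(\sigma-s)(1+u_1)\,ds\le C\varepsilon.
$$
Since $|u_2|\le1+u_1$, this gives the first half of (13) with $\rho=2$. The second half is symmetric. The corner $(1,-1)$ supplies a conflict with a linearly independent difference.

Theorem 4 applies, and Theorem 2 applies with arbitrarily small $\Lambda$. Hence
$$
\delta_1\ge c\,\varepsilon/\sqrt\ell,\qquad\delta_2^*\le\exp(-c/\sqrt\varepsilon).
$$
Here the open-loop method is optimal up to a logarithmic factor, while the closed-loop method needs exponentially accurate sensors. ∎

## 7. Conclusion

We bounded what any backup design can certify with the two O-bCBF envelopes, for constrained linear plants and backup sets inside $\frac12\mathcal V$. On input-limited plants, the open-loop tolerance has exact exponent $\lambda_{\max}/\lambda_{\min}$. Among single-input plants, the worst closed-loop tolerance in the best norm is $\exp(-\varepsilon^{-1/2+o(1)})$. A fallback that stores and tracks a safe trajectory tolerates noise of order $\varepsilon$, so these gaps come from the certificates.

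Two worst-case closed-loop exponents remain undetermined. The Euclidean one lies in $[2/3,1]$, and the multi-input one with a tuned norm lies in $[1/2,1]$. Our lower bounds do not cover state-dependent metrics or growth rates computed separately along each prediction.
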